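\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\GNN}{\mathsf{GNN}}
\newcommand{\ReLU}{\mathsf{ReLU}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rd}{round}

\title{The Circuit Complexity of Graph Neural Networks\\ Beyond Polynomial Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

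\begin{document}
\maketitle

\begin{abstract}
Circuit complexity is a standard tool for bounding what Graph Neural Networks (GNNs) can compute. Li, Liang, Shi, Song, Wang and Zhang placed floating-point GCN, GIN and GAT models in $\TC^0$ under three assumptions: constantly many layers, embedding size $O(n)$, and $\poly(n)$ bits of precision. We remove the precision assumption for GCN and GIN. On graphs with $\poly(n)$-bit labels, an $m$-layer network of polynomial width is simulated exactly, rounding errors included, by non-uniform threshold circuits of depth $O(m)$ and size $n^{2^{O(m)}}$. The bound is independent of the precision and of the weights, and it needs no margin. We show unconditionally that its doubly exponential dependence on $m$ is optimal. For GAT the precision assumption is necessary: at every superpolynomial finite precision, one layer decides languages outside $\mathsf{P}/\poly$. Finally, we prove unconditional width lower bounds for graph connectivity and graph isomorphism that allow node identifiers and hold at every precision.
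\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) compute on a graph by repeatedly mixing the embedding of each node with those of its neighbors. The best-known instances are GCN~\cite{kw17}, GIN~\cite{xhl19} and GAT~\cite{vcc18}. One way to delimit their power is to simulate them by shallow Boolean circuits. Li, Liang, Shi, Song, Wang and Zhang~\cite[Theorem 4.14]{lls25} did so for floating-point networks. They proved that on $n$-node graphs these three models lie in uniform $\TC^0$ when the number of layers is $m=O(1)$, the embedding size is $d=O(n)$, and the precision is $p\le\poly(n)$.

Their circuit writes down every intermediate number, so its size grows with $p$. Yet precision is itself a resource: one long weight can hold an entire truth table. This leaves a basic question open.
\begin{center}
{\it Can a GNN escape $\TC^0$ by using more precision?}
\end{center}

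Results on real weights do not answer it. Grohe~\cite{gro24} allows real weights, but bounds their magnitude polynomially and requires a margin at the output. Maass~\cite{maa97} needs neither restriction, but treats exact piecewise polynomial networks. Rounding to $p$ bits is a step function with exponentially many steps in $p$, and a network can subtract two nearly equal numbers and act on the rounding error alone. A floating-point network can therefore read individual digits of its weights.

In this paper, we show that the answer depends on the architecture. For GCN and GIN, we represent every number as a subset sum of a short list of real constants, and the circuit computes only the subset. The main step is that this representation survives floating-point rounding at a cost independent of $p$. Softmax attention, in contrast, produces numbers of exponentially many different magnitudes, and these can serve as addresses into a weight.

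We prove the following results.
\begin{itemize}
\item GCN and GIN with $m=O(1)$ layers and $d\le\poly(n)$ are in non-uniform $\TC^0$ at \emph{every} precision, for arbitrary weights. So is GAT if only its attention module is quantized. For general $m$, the circuits have depth $O(m)$ and size $n^{2^{O(m)}}$ (Theorem~\ref{thm:main}).
\item Size $n^{2^{\Omega(m)}}$ is necessary, so neither constant depth nor polynomial width can be relaxed (Corollary~\ref{cor:depth}). At finite precision, unrestricted GAT stays in non-uniform $\TC^0$ if and only if $p\le\poly(n)$ (Corollary~\ref{cor:gat}).
\item The hardness of connectivity and isomorphism extends to every precision (Theorem~\ref{thm:cond}). Without any complexity assumption, and with node identifiers, both problems need $d=\Omega(\sqrt{n\log\log n/\log n})$ at every precision, and $d=\Omega(n\log\log n)$ in exact arithmetic (Theorem~\ref{thm:uncond}).
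\end{itemize}

\noindent\textbf{Roadmap.} Earlier work is surveyed in Section~\ref{sec:rel}, and the model is fixed in Section~\ref{sec:prelim}. The upper bound is proved in Section~\ref{sec:complexity} and its optimality in Section~\ref{sec:tight}. Section~\ref{sec:hard} applies it to graph problems, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:rel}

We first discuss limits specific to GNNs and then circuit simulations of neural networks.

\subsection{Limitations of Graph Neural Networks}

Message passing without identifiers is bounded by the Weisfeiler--Leman (WL) test~\cite{xhl19,mrf19}. Recent work asks which weights and activations attain this bound~\cite{kl26}. The WL bound holds at any precision, but it is vacuous once nodes have distinct labels. Loukas~\cite{lou20} proves depth--width tradeoffs in the presence of identifiers. These count the bits held by a node, so they weaken as the precision grows.

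\subsection{Circuit Complexity and Neural Networks}

The floating-point model of~\cite{lls25} comes from Chiang's analysis of Transformers~\cite{chi24}, which extends~\cite{ms23} to polynomial precision. Grohe~\cite{gro24} characterizes polynomial-weight, bounded-depth GNNs by a guarded counting logic inside non-uniform $\TC^0$. Barlag et al.~\cite{bhs24} relate GNNs to arithmetic circuits over the reals. The effect of rounding on expressiveness is studied in~\cite{phl24,cpa26}.

The closest precedent for our upper bound is due to Maass~\cite{maa97}. He simulates constant-depth piecewise polynomial networks with arbitrary real weights and Boolean inputs by threshold circuits, treating products of weights as new linear parameters. Balaji and Datta~\cite{bd23} compute signs of sums of fixed real numbers, such as square roots, in non-uniform $\TC^0$. Our constructions in Section~\ref{sec:tight} are forms of bit extraction~\cite{bmm98}. In particular, Shen, Yang and Zhang~\cite{syz21} use floor activations to read $d^{\Omega(m)}$ bits with width $d$ and depth $m$. We read $d^{2^{\Omega(m)}}$ bits, because the grid of a floating-point rounding depends on the data.

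\section{Preliminary}\label{sec:prelim}

Section~\ref{sec:fp} describes the arithmetic, Section~\ref{sec:gnn} the networks, and Section~\ref{sec:circ} the circuits.

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, and $\ind{\cdot}$ for an indicator. Graphs are simple and undirected, with adjacency matrix $A\in\{0,1\}^{n\times n}$. A \emph{binade} is an interval $[2^e,2^{e+1})$ or $(-2^{e+1},-2^e]$ with $e\in\Z$. For $u>0$, we let $R_u(y)$ be the multiple of $u$ nearest to $y$, with ties going to the even multiple. The map $R_u$ is nondecreasing, and $R_u(y+2u)=R_u(y)+2u$.

\subsection{Floating Point Numbers}\label{sec:fp}

\begin{definition}[Floating point numbers, following~\cite{chi24,lls25}]
For an integer $p\ge2$, the set $\F_p$ consists of $0$ and the numbers $s2^e$ with integers $2^{p-1}\le|s|<2^p$ and $-2^p\le e<2^p$. Such a number is encoded by its sign and the binary expansions of $|s|$ and $e$. Let $\mu_p$ and $M_p$ be the least and greatest positive elements. The map $\rd_p$ sends a real number to the nearest element of $\F_p$. Ties go to the even significand, and $\pm\mu_p/2$ go to $0$. For $p=\infty$, we set $\F_p=\R$ and $\rd_p(y)=y$.
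\end{definition}

Thus overflow saturates, as in~\cite{llz24}. The format of~\cite{lls25} has infinite values instead, which makes no difference unless an overflow occurs. The next fact is immediate from the definition. Its second part is a standard device in numerical computing; see, e.g.,~\cite{roo08}.

\begin{fact}[Rounding within a binade]\label{fact:round}
Let $p$ be finite.
\begin{enumerate}
\item Let $\bar y$ be $y$ clipped to $[-M_p,M_p]$. If $2^e\le|\bar y|<2^{e+1}$, then $\rd_p(y)=R_u(\bar y)$, where $u=2^{e-p+1}$ if $2^e\ge\mu_p$ and $u=\mu_p$ otherwise.
\item If $u=2^e$ with $|e|<2^p-1$, and $0\le y<2^{p-1}u$, then $\rd_p(2^{p-1}u+y)=2^{p-1}u+R_u(y)$.
\end{enumerate}
\end{fact}

As in~\cite{chi24,lls25}, each product is rounded, and each iterated sum is rounded once at the end. The matrix product is therefore
\[
(P\otimes Q)_{i,j}:=\rd_p\Big(\sum_k\rd_p(P_{i,k}Q_{k,j})\Big).
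\]

\subsection{Graph Neural Networks}\label{sec:gnn}

\begin{definition}[Convolution matrices, following~\cite{lls25}]\label{dfn:conv}
With $D$ the degree matrix, let
\[
C_{\mathrm{GCN}}:=(D+I)^{-1/2}(A+I)(D+I)^{-1/2},\qquad C_{\mathrm{GIN}}:=A+(1+\epsilon)I.
\]
Given embeddings $X$ and weights $a,W$, row $i$ of $C_{\mathrm{GAT}}$ is the softmax, over the neighbors $j$ of $i$, of the scores $E_{i,j}:=a^\top\mathsf{LeakyReLU}(WX_i\,\|\,WX_j)$. Its other entries are zero. All three matrices are evaluated in $\F_p$, using fixed routines of relative error at most $2^{-p}$ for $\exp$ and square roots, with $\sqrt1=1$.
\end{definition}

We also consider a mixed-precision GAT in which only the attention module is restricted.

\begin{definition}[$q$-bit attention]\label{dfn:quant}
Clip the entries of $X$ to $[-2^q,2^q]$ and round them down to multiples of $2^{-q}$. Evaluate $C_{\mathrm{GAT}}$ on the result, with attention weights and arithmetic in $\F_{2q+1}$. Round its entries down to multiples of $2^{-q}$. We call the result the $q$-bit attention matrix.
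\end{definition}

\begin{definition}[Multi-layer GNN, following~\cite{lls25}]\label{dfn:gnn}
The input is a graph $A$ with labels $Z\in\{0,1\}^{n\times\ell}$. The initial embedding is $X^{(0)}:=\rd_p(Z\Theta)$ for a parameter matrix $\Theta\in\R^{\ell\times d}$. Layer $i\in[m]$ forms a convolution matrix $C^{(i)}$ from $A$ and $X^{(i-1)}$, and computes
\[
X^{(i)}:=\ReLU\big((C^{(i)}\otimes X^{(i-1)})\otimes W^{(i)}\big),\qquad W^{(i)}\in\F_p^{d\times d}.
\]
For a fixed nonempty $B\subseteq[n]$, the readout $x\in\F_p^d$ is either the coordinatewise maximum of the rows $X^{(m)}_v$ with $v\in B$, or their average $\rd_p(\rd_p(\sum_{v\in B}X^{(m)}_v)/|B|)$. The prediction head has weights $W,b,w$ over $\F_p$ and returns
\[
\GNN(A,Z):=w^\top\otimes\ReLU(\rd_p(W\otimes x+b)).
\]
The network accepts if this number is positive. A family has one network for each $n$.
\end{definition}

The labels keep the input short when $p$ is large. They can hold Boolean features, fixed-point features of $\poly(n)$ bits, and one-hot identifiers, which $\Theta$ turns into arbitrary positional encodings. Remark~\ref{rmk:input} shows that some such restriction on the input is necessary.

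\subsection{Circuit Complexity Classes}\label{sec:circ}

\begin{definition}[Threshold circuits, see~\cite{vol99}]
A threshold circuit has constants, $\mathsf{NOT}$ gates, and $\mathsf{AND}$, $\mathsf{OR}$ and $\mathsf{MAJORITY}$ gates of unbounded fan-in. Its size counts inputs, gates and wires. Families of polynomial size define $\mathsf{P}/\poly$. Those that also have constant depth define $\TC^0/\poly$, that is, non-uniform $\TC^0$.
\end{definition}

A linear threshold function of $K$ bits has integer weights of $O(K\log K)$ bits~\cite{mtt61}, and iterated addition is in $\TC^0$~\cite{csv84}. Together these give the following well-known lemma.

\begin{lemma}[Real threshold gates,~\cite{mtt61,csv84}]\label{lem:ltf}
For all $\gamma\in\R^K$ and $t\in\R$, the function $c\mapsto\ind{\ip{\gamma}{c}\ge t}$ on $\{0,1\}^K$ has a threshold circuit of depth $O(1)$ and size $\poly(K)$. The bounds do not depend on $\gamma$ or $t$.
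\end{lemma}

\begin{fact}[Shannon's counting argument]\label{fact:count}
There are $2^{O(S\log S)}$ threshold circuits of size at most $S$. Hence some Boolean function of $k$ bits needs threshold circuits of size $2^{\Omega(k)}$, at any depth.
\end{fact}

\section{Complexity of Graph Neural Networks at Arbitrary Precision}\label{sec:complexity}

Section~\ref{sec:exact} sets up our representation of numbers, and Section~\ref{sec:round} shows that it is closed under rounding. Sections~\ref{sec:conv} and~\ref{sec:layer} treat the components of a GNN, and Section~\ref{sec:main} assembles them. All implied constants in this section are absolute. In particular, they depend neither on $p$ nor on any real parameter.

\subsection{Computing Exact Arithmetic and Activation Functions}\label{sec:exact}

Every number in the network is a function of the Boolean input $\xi=(A,Z)$.

\begin{definition}[Cost and cheap operations]
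Let $S\ge2$. A real function $y(\xi)$ has \emph{cost} $(S,L)$ if, for some $K\le S$ and some fixed $\gamma\in\R^K$,
\[
y(\xi)=\ip{\gamma}{c(\xi)}\quad\text{for all }\xi,
\]
where $c(\xi)\in\{0,1\}^K$ is computed by a threshold circuit of size at most $S$ and depth at most $L$. An operation with $r$ arguments is \emph{cheap} if it maps functions of cost $(S,L)$ to a function of cost $((rS)^{O(1)},L+O(1))$.
\end{definition}

The vector $\gamma$ is not stored in the circuit, so its entries may be arbitrary. The next lemma recasts the linearization idea of Maass~\cite{maa97}.

\begin{lemma}[Computing exact operations]\label{lem:exact}
The following operations are cheap: affine combinations with fixed real coefficients, the product of two numbers, the indicator of a strict or weak inequality, and the maximum or minimum of $r$ numbers. In particular, $\ReLU$ and clipping are cheap.
\end{lemma}
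\begin{proof}
For an affine combination, concatenate the vectors $c$, append a constant bit, and scale the vectors $\gamma$. For a product, use
\[
\ip{\gamma}{c}\ip{\gamma'}{c'}=\sum_{i,j}\gamma_i\gamma'_j\,(c_i\wedge c'_j).
\]
For an inequality, apply Lemma~\ref{lem:ltf} to the difference of the two sides, negating if necessary. Finally, let $g_i$ indicate that $y_i>y_j$ for all $j<i$ and $y_i\ge y_j$ for all $j>i$. This is a conjunction of comparisons, and $\max_i y_i=\sum_i g_iy_i$. Minima follow by changing signs.
\end{proof}

\subsection{Computing Rounding}\label{sec:round}

We first round to a fixed grid. The result can take exponentially many values, but it differs from a linear function of $c$ by only a small carry.

\begin{lemma}[Computing rounding to a fixed grid]\label{lem:grid}
For every fixed $u>0$, the operations $y\mapsto R_u(y)$ and $y\mapsto u\lfloor y/u\rfloor$ are cheap.
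\end{lemma}
\begin{proof}
Let $g$ be either map. It is nondecreasing, takes values in $u\Z$, and satisfies $g(0)=0$ and $g(y+2u)=g(y)+2u$. Given $y=\ip{\gamma}{c}$ with $\gamma\in\R^K$, write $\gamma=2ua+\rho$ with $a\in\Z^K$ and $\rho\in[0,2u)^K$. Then $\ip{a}{c}$ is an integer and $0\le\ip{\rho}{c}<2Ku$. Hence
\[
g(y)=2u\ip{a}{c}+g(\ip{\rho}{c})=\ip{2ua}{c}+u\sum_{j=1}^{2K}\ind{g(\ip{\rho}{c})\ge ju}.
\]
Each set $\{t:g(t)\ge ju\}$ is an open or closed half-line. Each indicator is thus a linear threshold function of $c$, and Lemma~\ref{lem:ltf} computes all $2K$ of them in parallel. The right side is a fixed linear form in $3K$ bits, as required.
\end{proof}

Floating-point rounding chooses its grid from the binade of its argument. There are $2^{\Theta(p)}$ grids, and $\ip{\gamma}{c}$ can take $2^K$ values, but only few binades occur. This is a form of a lemma of Goemans, recorded by Radzik~\cite{rad98}. We include a short proof of a polynomial bound. It uses a greedy basis, as do Balaji and Datta~\cite{bd23}.

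\begin{lemma}[Subset sums meet few binades]\label{lem:binade}
For every $\gamma\in\R^K$, the numbers $\ip{\gamma}{c}$ with $c\in\{0,1\}^K$ meet at most $2K(K\log K+2)$ binades.
\end{lemma}
\begin{proof}
List $\{0,1\}^K$ in nondecreasing order of $|\ip{\gamma}{c}|$. Mark each vector that is outside the span of its predecessors. At most $K$ vectors are marked.

Suppose $\ip{\gamma}{c}\ne0$, and let $v_1,\dots,v_r$ be the marked vectors up to and including the position of $c$. Then $c=\sum_i\lambda_iv_i$. Cramer's rule, applied to a nonsingular $r\times r$ submatrix with entries in $\{0,1\}$, gives $|\lambda_i|\le K!$. By the ordering,
\[
|\ip{\gamma}{v_r}|\le|\ip{\gamma}{c}|\le K\cdot K!\,|\ip{\gamma}{v_r}|\le K^K|\ip{\gamma}{v_r}|.
\]
The nonzero absolute values therefore lie in at most $K$ intervals of the form $[t,K^Kt]$ with $t>0$. Each interval meets at most $K\log K+2$ binades, and the sign doubles the count.
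\end{proof}

Combining the two lemmas gives the key step of the paper.

\begin{lemma}[Computing floating-point rounding]\label{lem:round}
The operation $\rd_p$ is cheap, with constants independent of $p$. For finite $p$, so is the extraction of any one bit of the encoding of an $\F_p$-valued function.
\end{lemma}
\begin{proof}
The case $p=\infty$ is trivial. Otherwise let $y$ have cost $(S,L)$, and let $\bar y$ be $y$ clipped to $[-M_p,M_p]$. By Lemma~\ref{lem:exact}, $\bar y$ has cost $(S^{O(1)},L+O(1))$. By Lemma~\ref{lem:binade}, its nonzero values, over all inputs, lie in a fixed set $\mathcal J$ of $S^{O(1)}$ binades. Fact~\ref{fact:round} assigns a grid $u(J)$ to each of them, and
\[
\rd_p(y)=\sum_{J\in\mathcal J}\ind{\bar y\in J}\cdot R_{u(J)}(\bar y).
\]
This also holds for $y=0$. By Lemmas~\ref{lem:exact} and~\ref{lem:grid}, each term has cost $(S^{O(1)},L+O(1))$, and hence so does the sum.

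For the second claim, split in the same way according to the binade of $y$, with one more case for $y=0$. Within a binade, the sign and the exponent are constant. A given bit of the significand equals $\lfloor|y|/u\rfloor-2\lfloor|y|/(2u)\rfloor$ for a fixed power of two $u$, so Lemma~\ref{lem:grid} applies.
\end{proof}

\subsection{Computing Graph Convolution Matrices}\label{sec:conv}

Call a GNN \emph{admissible} if each layer uses $C_{\mathrm{GCN}}$, $C_{\mathrm{GIN}}$ or $q$-bit attention. Put $N:=n+d+\ell+q$, where $q=0$ if there is no attention.

\begin{lemma}[Computing convolution matrices]\label{lem:conv}
If every entry of $X$ has cost $(S,L)$, then every entry of $C_{\mathrm{GCN}}$, $C_{\mathrm{GIN}}$ and the $q$-bit attention matrix has cost $((NS)^{O(1)},L+O(1))$.
\end{lemma}
\begin{proof}
Fix a position $(i,j)$. The computed GCN or GIN entry, including its numerical error, is a function $\kappa$ of $A_{i,j}$ and the degrees of $i$ and $j$. It therefore equals
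\[
\sum_{a\in\{0,1\}}\ \sum_{s,t=0}^{n-1}\kappa(a,s,t)\,\ind{A_{i,j}=a,\ D_{i,i}=s,\ D_{j,j}=t}.
\]
The $2n^2$ indicators have threshold circuits of constant depth and size $\poly(n)$.

For $q$-bit attention, Lemmas~\ref{lem:exact} and~\ref{lem:grid} perform the clipping and truncation. The results lie in $\F_{2q+1}$, and Lemmas~\ref{lem:round} and~\ref{lem:ltf} give circuits for their encodings. From these encodings, a constant-depth threshold circuit of size $\poly(N)$ computes $C_{\mathrm{GAT}}$ in precision $2q+1$. This is~\cite[Lemma 4.7]{lls25}, after padding the graph to $N$ nodes. Shifting and truncating the significands gives the $O(q)$ fixed-point digits of each coefficient, and the coefficient is a fixed linear form in these digits.
\end{proof}

\subsection{Computing a Layer, the Readout and the Prediction Head}\label{sec:layer}

\begin{lemma}[Computing one stage of a GNN]\label{lem:stage}
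Consider a layer, the readout, or the head of an admissible GNN. If the entries of its input embedding have cost $(S,L)$, then all its intermediate values after the convolution matrix is formed, and all its outputs, have cost $((NS)^{O(1)},L+O(1))$.
\end{lemma}
\begin{proof}
An entry of $P\otimes Q$ is obtained in four rounds: products, rounding, a sum of at most $N$ terms, and rounding. A layer consists of Lemma~\ref{lem:conv}, two such matrix products, and $\ReLU$. The readout is a maximum, or a sum and a multiplication by the constant $1/|B|$, each followed by rounding. The head consists of two matrix products, a rounded addition, and $\ReLU$. In each case there are $O(1)$ rounds of operations with at most $N$ arguments. All of them are cheap by Lemmas~\ref{lem:exact} and~\ref{lem:round}.
\end{proof}

\subsection{Main Result: A Precision-Independent Circuit Bound}\label{sec:main}

\begin{theorem}[Main result, circuit complexity of GNNs at arbitrary precision]\label{thm:main}
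Consider an admissible $m$-layer GNN with any precision $p\in\{2,3,\dots\}\cup\{\infty\}$ and any weights. For every $t\in\R$, the predicate $\GNN(A,Z)>t$ is computed on all inputs by a threshold circuit of
\[
\text{depth } O(m)\qquad\text{and size } N^{2^{O(m)}}.
\]
For finite $p$, the same holds for each bit of $\GNN(A,Z)$. The implied constants are absolute.

In particular, if $m=O(1)$ and $d,\ell,q\le\poly(n)$, then for every precision function $p(n)$, the language of a family of admissible GNNs is in $\TC^0/\poly$.
\end{theorem}
\begin{proof}
Each entry of $Z\Theta$ is a linear form in the input bits. By Lemma~\ref{lem:round}, the entries of $X^{(0)}$ have cost $(S_0,O(1))$, where we may take $N\le S_0\le N^{O(1)}$. Apply Lemma~\ref{lem:stage} to the $m$ layers, the readout and the head. Each application adds $O(1)$ to the depth and replaces a size bound $S\ge N$ by $S^{\beta}$, for an absolute constant $\beta$. The output thus has cost $(S_0^{\beta^{m+2}},O(m))$. Lemma~\ref{lem:ltf} compares it with $t$. For a bit of the output, apply Lemma~\ref{lem:round} and compare the result with $1/2$.
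\end{proof}

\begin{remark}[Uniformity]
Arbitrary weights can encode undecidable languages, so a uniform circuit must be given some description of the network. At polynomial precision, the weights themselves are a description of polynomial length. Theorem~\ref{thm:main} supplies a description of polynomial length at every precision, namely the simulating circuit. For fixed $m$, one uniform $\TC^0$ family evaluates such descriptions level by level. We do not claim that the description can be found efficiently.
\end{remark}

\section{Tightness}\label{sec:tight}

We now show that the remaining assumptions of Theorem~\ref{thm:main} are needed. Section~\ref{sec:tdepth} treats depth and width, and Section~\ref{sec:tgat} treats attention. No complexity assumption is used.

\subsection{Depth and Width}\label{sec:tdepth}

On the edgeless graph, $C_{\mathrm{GCN}}=I$, and also $C_{\mathrm{GIN}}=I$ for $\epsilon=0$. A layer then acts on the embedding of node $1$ by $x\mapsto\ReLU(x\otimes W)$. Two such layers can read a table indexed by the ratio of two numbers.

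\begin{lemma}[Table lookup by rounding]\label{lem:lookup}
Let $U$ be a finite set and $\Delta\ge3$ an integer. Let $\alpha,\beta:U\to\Z$ and $V:U\to\{0,\dots,2^{\Delta-2}-1\}$. Suppose that $\delta:=\beta-\alpha$ satisfies $|\delta(z)-\delta(z')|\ge\Delta$ for $z\ne z'$. For all sufficiently large finite $p$, two layers with three neurons and one neuron map $(2^{\alpha(z)},2^{\beta(z)})$ to $V(z)2^{\beta(z)}$ for every $z\in U$.
\end{lemma}
\begin{proof}
Store the table in the weight $\omega:=\sum_{z'}V(z')2^{\delta(z')}$. Fix $z$, and put $u:=2^{\beta(z)}$ and $y:=\omega2^{\alpha(z)}$. Then
\[
y=u\sum_{z'}V(z')2^{\delta(z')-\delta(z)}=u\,(H+V(z)+\eta).
\]
Here $H$ collects the terms with $\delta(z')>\delta(z)$ and is a multiple of $2^\Delta$. The terms with $\delta(z')<\delta(z)$ contribute $0\le\eta\le(2^{\Delta-2}-1)/(2^\Delta-1)<1/4$. Hence $R_u(y)=u(H+V(z))$ and $R_{2^\Delta u}(y)=uH$.

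The first layer computes
\[
x_1=\rd_p(y+2^{p-1}u),\qquad x_2=\rd_p(y+2^{p-1+\Delta}u),\qquad x_3=u.
\]
By Fact~\ref{fact:round}, the second layer can compute
\[
x_1-x_2+(2^\Delta-1)2^{p-1}x_3=R_u(y)-R_{2^\Delta u}(y)=V(z)u.
\]
For large $p$, all weights and the result lie in $\F_p$, we have $y<2^{p-1}u$, and all exponents are $O(p)$ and so in range. Every product has a signed power of two as one factor and is exact. All neurons are nonnegative, so $\ReLU$ leaves them unchanged.
\end{proof}

If the table entries are powers of two, the result is a new address. Each use of the lemma can then square the number of addresses.

\begin{theorem}[Logarithmically many layers compute every function]\label{thm:depth}
Let $h,s\ge1$, $k=2^hs$ and $f:\{0,1\}^k\to\{0,1\}$. For all sufficiently large finite $p$, there are a GCN and a GIN with $m=2h+2$ layers and $d=2^{h+s}$ that accept the edgeless graph with label $(1,z)$ at node $1$ if and only if $f(z)=1$.
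\end{theorem}
\begin{proof}
Let $\Theta$ pad the label with zeros; note that $k+1\le d$. Distribute the variables in blocks of $s$ over the leaves of a complete binary tree of height $h$. Let $I_t\subseteq[k]$ be the set of variables below a tree vertex $t$. Put
\[
\Lambda:=2^{k+2},\qquad \lambda_{j,i}:=2^i\Lambda^{h-j}\quad(0\le j\le h,\ i\in[k]).
\]
These are distinct powers of two. We maintain the following invariant. For each vertex $t$ of height $j<h$, a neuron in layer $2j+2$ has value $2^{\varphi_t(z)}$, where
\[
\varphi_t(z)=\sum_{i\in I_t}\lambda_{j_i,i}\,z_i\quad\text{for some fixed indices } 0\le j_i\le j.
\]

For a leaf $t$, take all $j_i=0$. For each pattern $\pi\in\{0,1\}^{I_t}$, the first layer computes its indicator $\ReLU(1-\sum_{i\in I_t}|z_i-\pi_i|)$, whose argument is linear in $(1,z)$. The second layer sums these indicators with weights $2^{\varphi_t(\pi)}$. Both layers are exact for large $p$.

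Now let $t$ have height $j\ge1$ and children $t_0,t_1$. We apply Lemma~\ref{lem:lookup} with $U=\{0,1\}^{I_t}$, $\alpha=\varphi_{t_0}$, $\beta=\varphi_{t_1}$ and $\Delta=\Lambda^{h-j+1}$. For $z\ne z'$, the difference $\delta(z)-\delta(z')$ is a nonempty signed sum of distinct powers of two, each divisible by $\Delta$. It is therefore a nonzero multiple of $\Delta$, as the lemma requires.

If $j<h$, take $V(z)=2^{g(z)}$ with $g(z)=\sum_{i\in I_{t_0}}\lambda_{j,i}z_i$. This is allowed, because $g(z)<2^{k+1}\Lambda^{h-j}=\Delta/2\le\Delta-2$. The result is $2^{g(z)+\varphi_{t_1}(z)}$, which restores the invariant. At the root, take $V=f$. The result is positive exactly when $f(z)=1$. The readout with $B=\{1\}$ and the head pass it on unchanged.

The first layer has $2^{h+s}$ neurons, and each later layer has at most $3\cdot2^{h-1}\le d$.
\end{proof}

\begin{corollary}[Optimality of the size bound]\label{cor:depth}
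For $4\le m\le\log n$, some $m$-layer GCN and GIN with $d,\ell\le n$ need threshold circuits of size $n^{\Omega(2^{m/2})}$, at any depth. Moreover, GCN and GIN families with $\ell\le n$ decide languages outside $\mathsf{P}/\poly$ in each of the following cases:
\begin{enumerate}
\item $d\le n$, and $m(n)$ is any unbounded function;
\item $m=4$, and $d(n)$ is any function that is not polynomially bounded.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:depth} to a function from Fact~\ref{fact:count}, adding identity layers or zero neurons as needed. For the first claim, take $h=\lfloor m/2\rfloor-1$ and $s=\lfloor(\log n)/2\rfloor$. Case 1 follows by using $\min\{m(n),\lfloor\log n\rfloor\}$ layers. For case 2, take $h=1$ and $s=\min\{\lfloor n/2\rfloor,\lfloor\log d\rfloor\}-1$.
\end{proof}

\begin{remark}[Input features]\label{rmk:input}
Theorem~\ref{thm:main} cannot be extended to floating-point input features with exponentially large exponents. For $0\le t<2^n$, the features $(2^{-3t},1)$ have $O(n)$-bit descriptions. Lemma~\ref{lem:lookup} with $\Delta=3$ computes any Boolean function of $t$ from them in two layers.
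\end{remark}

\subsection{Softmax Attention}\label{sec:tgat}

One softmax creates exponentially many magnitudes at once. We combine this with the classical argument that the functions $x\mapsto\sin(\omega x)$ shatter a rapidly decreasing sequence~\cite{vap95}.

\begin{theorem}[One GAT layer reads $\Omega(p)$ bits]\label{thm:gat}
Let $n\ge3$, $k\ge2$ and $2^{k+4}\le p<\infty$. For every $f:\{0,1\}^k\to\{0,1\}$, a one-layer GAT with $d=\ell=k+1$ computes $f(z)$ on a fixed $n$-node path in which one node has label $(1,z)$ and all others have label $0$.
\end{theorem}
\begin{proof}
Put $T=2^k$, and identify $z$ with $t=\sum_i2^{i-1}z_i\in\{0,\dots,T-1\}$. Use the path $2,1,3,4,\dots,n$, with label $(1,z)$ at node $2$. Let $\Theta$ and the weight matrices of the layer be the identity, and let $B=\{1\}$. Let the first half of $a$ be zero and the second half be $-5(1,1,2,\dots,2^{k-1})$. Then $E_{1,2}=-5(t+1)$ and $E_{1,3}=0$ exactly.

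The first coordinate of the readout is the computed attention coefficient $\chi_t$ of the pair $(1,2)$. No underflow occurs, so $\chi_t$ is within a factor $2$ of $1/(1+e^{5(t+1)})$. Hence
\[
2^{-8T-1}\le\chi_t\le1,\qquad \chi_{t+1}\le\chi_t/36.
\]
For $t=T-1,\dots,0$ in turn, choose $\theta_t\in[0,1)$ such that
\[
\theta_t+\sum_{j>t}\theta_j\chi_t/\chi_j\equiv\tfrac14+\tfrac12f(t)\pmod 1,
\]
and put $\omega:=\sum_j\theta_j/\chi_j\le2^{8T+2}$. The number $\omega\chi_t$ exceeds the left side above by $\sum_{j<t}\theta_j\chi_t/\chi_j\le1/35$.

Let $y:=\rd_p(\rd_p(\omega)\chi_t)$. Since $p\ge16T\ge8T+10$, we have $|y-\omega\chi_t|\le3\cdot2^{-p}\omega\le3/256$ and $0\le y<2^{p-1}$. The fractional part of $y$ is thus within $1/8$ of $\frac14+\frac12f(t)$.

Give the head the hidden neurons $\rd_p(y+2^{p-1})$, $y$ and $2^{p-1}$, with output weights $1,-1,-1$. By Fact~\ref{fact:round}, it returns $\rd_p(R_1(y)-y)$. This is positive exactly when $f(t)=1$.
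\end{proof}

\begin{corollary}[The precision threshold for GAT]\label{cor:gat}
Let $p(n)$ be finite. All GAT families of precision $p(n)$ with $m=O(1)$ and $d,\ell=O(n)$ decide languages in $\TC^0/\poly$ if and only if $p(n)\le\poly(n)$. Otherwise, a one-layer family decides a language outside $\mathsf{P}/\poly$.
\end{corollary}
\begin{proof}
If $p\le\poly(n)$, compute the bits of $X^{(0)}$ by Lemma~\ref{lem:round} and apply~\cite[Theorem 4.14]{lls25}. Otherwise use Theorem~\ref{thm:gat} and Fact~\ref{fact:count} with $k=\min\{n-1,\lfloor\log p\rfloor-4\}$, whenever this is at least $2$. The resulting lower bound $2^{\Omega(k)}$ is not polynomially bounded.
\end{proof}

\section{Hardness}\label{sec:hard}

Section~\ref{sec:problems} states the graph problems and the known results we use. Section~\ref{sec:hres} proves the lower bounds, and Section~\ref{sec:discuss} compares our results with earlier ones.

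\subsection{Graph Connectivity and Isomorphism Problems}\label{sec:problems}

\begin{definition}[Graph problems]
\emph{Connectivity} asks whether a graph is connected, and \emph{$s$-$t$ connectivity} whether two marked nodes lie in one component. \emph{Isomorphism} asks whether two $n$-node graphs, given as a disjoint union with the two parts marked, are isomorphic. Besides the marks, the nodes may carry any fixed labels of length $\poly(n)$ chosen together with the network, such as unique identifiers.
\end{definition}

\begin{lemma}[Barrington~\cite{bar89}]\label{lem:bar}
For each language in $\NC^1$ and each input length, there is a sequence of polynomially many permutations of $[5]$, each selected by one input bit, whose product is a fixed $5$-cycle on members and the identity on non-members.
\end{lemma}

Let $\mathcal H_r$ be the set of pairs $(\sigma,\tau)$ of permutations of $[r]$ such that $\tau^{-1}\sigma$ is an $r$-cycle. Equivalently, the two perfect matchings of $K_{r,r}$ together form a Hamiltonian cycle. It contains a $1/r$ fraction of all pairs. A \emph{rectangle} is a Cartesian product of two sets.

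\begin{lemma}[Raz and Spieker~\cite{rs95}]\label{lem:rs}
Writing $\mathcal H_r$ as a union of rectangles requires $2^{\Omega(r\log\log r)}$ rectangles.
\end{lemma}

A \emph{comparison tree} is a decision tree whose queries have the form $\alpha(\sigma)+\beta(\tau)\ge0$, with arbitrary real functions $\alpha,\beta$ at each vertex. The familiar median-splitting argument transfers Lemma~\ref{lem:rs} to such trees.

\begin{lemma}[Comparison trees]\label{lem:tree}
Every comparison tree that decides $\mathcal H_r$ has depth $Q=\Omega(r\log\log r)$.
\end{lemma}
\begin{proof}
Draw $\sigma$ and $\tau$ independently and uniformly. Attach to each an independent uniform number in $[0,1]$, so that sets can be halved exactly. Start at the root, with the whole space as the current rectangle. In one step, halve the two sides of the current rectangle at medians $\alpha^*,\beta^*$ of the current query, and move to the quarter that contains the input. If $\alpha^*+\beta^*\ge0$, the query is true on the product of the upper halves. Otherwise it is false on the product of the lower halves. In that quarter we advance in the tree, and in the other three we repeat the query.

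Each step advances with probability $1/4$. Let $T=6(Q+\lceil\log r\rceil+1)$. The probability of not reaching a leaf within $T$ steps is at most
\[
\Pr[\mathrm{Bin}(T,1/4)<Q]\le2^Q(7/8)^T\le1/(2r).
\]
Since $\mathcal H_r$ has probability $1/r$, some rectangle of measure at least $4^{-T}$ reaches an accepting leaf. Dropping the attached numbers gives a rectangle inside $\mathcal H_r$ of density at least $4^{-T}$.

The maps $(\sigma,\tau)\mapsto(g\sigma h,g\tau h)$, for permutations $g,h$, preserve rectangles and act transitively on $\mathcal H_r$. A random image of our rectangle therefore contains a given element of $\mathcal H_r$ with probability at least $4^{-T}$. By a union bound, some $\lceil4^T(1+2\ln r!)\rceil$ images cover $\mathcal H_r$. Lemma~\ref{lem:rs} gives $T=\Omega(r\log\log r)$, and the claim follows.
\end{proof}

\subsection{Hardness Results}\label{sec:hres}

We first carry the hardness theorems of~\cite{lls25} over to arbitrary precision.

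\begin{theorem}[Conditional hardness]\label{thm:cond}
Unless $\NC^1\subseteq\TC^0/\poly$, no family of admissible GNNs with $m=O(1)$ and $d,q\le\poly(n)$ solves connectivity, $s$-$t$ connectivity or isomorphism, at any precision.
\end{theorem}
\begin{proof}
Draw the permutations of Lemma~\ref{lem:bar}, padded to at least three, as matchings between consecutive columns of five nodes. Identify the last column with the first. The graph is one cycle on members and five cycles on non-members. So membership is equivalent to connectivity, to connectivity of two fixed nodes of the first column, and to isomorphism with a single cycle. Each adjacency entry depends on at most one input bit. By Theorem~\ref{thm:main}, a GNN family for any of the three problems puts the language in $\TC^0/\poly$.
\end{proof}

For narrower networks, the assumption can be dropped.

\begin{theorem}[Unconditional hardness]\label{thm:uncond}
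Suppose that a GNN family with $m=O(1)$ solves connectivity or isomorphism.
\begin{enumerate}
\item If $p=\infty$, then $d=\Omega(n\log\log n)$. This also holds with unrestricted GAT layers.
\item If the networks are admissible with $q\le\poly(n)$, then $d=\Omega(\sqrt{n\log\log n/\log n})$, whatever the precision.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r=\lfloor n/(4m+4)\rfloor$. Divide the $n$ nodes into paths $P_1,\dots,P_r,P'_1,\dots,P'_r$, each with at least $2m+2$ nodes. Join the first node of $P_i$ to the first node of $P'_{\sigma(i)}$, and the last node of $P_i$ to the last node of $P'_{\tau(i)}$. This graph is $2$-regular. It is connected, or equivalently isomorphic to the $n$-cycle, exactly when $(\sigma,\tau)\in\mathcal H_r$. For isomorphism, let the second graph be a fixed $n$-cycle.

The final embedding of a node depends only on the labels and on the edges with an endpoint within distance $m$ of it. No node is within distance $m$ of both a first node and a last node. So each row of $X^{(m)}$ depends only on $\sigma$ or only on $\tau$.

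We evaluate the readout and the head by a comparison tree. Call a value \emph{split} at a tree vertex if it equals $\alpha(\sigma)+\beta(\tau)$, for some $\alpha$ and $\beta$, on all inputs that reach the vertex. Affine combinations of split values are split. A coordinate of the maximum readout has the form $\max\{\alpha(\sigma),\beta(\tau)\}$ and is split after one query. The $\ReLU$ of a split value is also split after one query, and one query tests whether a split value is positive. For $p=\infty$, this gives a tree of depth at most $2d+1$. Part 1 follows from Lemma~\ref{lem:tree}.

For part 2, we may assume that $p$ is finite and $d\le n$. We must also perform the $O(d^2)$ roundings of the readout and the head. Let $y$ be the split argument of one of them, and clip it with two queries. By Section~\ref{sec:complexity}, the clipped value $\bar y=\alpha+\beta$ has cost $(\poly(n),O(1))$. By Lemma~\ref{lem:binade}, it is zero or lies in one of $\poly(n)$ fixed binades. Binary search finds the case with $O(\log n)$ queries. If $\bar y\neq0$, this determines the grid $u$ of Fact~\ref{fact:round}. Let $\alpha',\beta'\in[0,2u)$ be the remainders of $\alpha,\beta$ modulo $2u$. Then
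\[
\rd_p(y)=(\alpha-\alpha')+(\beta-\beta')+R_u(\alpha'+\beta').
\]
The last term lies in $\{0,u,\dots,4u\}$, and four queries determine it. After these queries, $\rd_p(y)$ is split. The whole tree has depth $O(d^2\log n)$, and Lemma~\ref{lem:tree} completes the proof.
\end{proof}

\subsection{Discussion}\label{sec:discuss}

\paragraph{Comparison to polynomial-precision bounds.} For GCN and GIN, the size bound of~\cite{lls25} grows polynomially with $p$, while ours does not involve $p$. In exchange, our circuits are non-uniform and read labels in place of arbitrary floating-point features. We showed that both changes are forced, and that the same extension is false for unrestricted GAT. Part 1 of Theorem~\ref{thm:uncond} covers the whole range $d=O(n)$ of~\cite{lls25} without a complexity assumption, but only in exact arithmetic. With rounding, our unconditional bound is roughly $\sqrt n$.

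\paragraph{Comparison to real-weight bounds.} For GCN and GIN at $p=\infty$, Theorem~\ref{thm:main} is an adaptation of Maass's theorem~\cite{maa97}, a route that Grohe~\cite{gro24} already suggested. The new case is finite $p$ beyond every polynomial. There the simulation must reproduce rounding errors, which Theorem~\ref{thm:depth} shows to be computationally powerful. Unlike Grohe's theorem, ours needs no weight bound and no margin. His covers more activation functions and gives a logical characterization.

\section{Conclusion}\label{sec:conclusion}

No amount of precision takes a constant-depth, polynomial-width GCN or GIN out of non-uniform $\TC^0$. With $m$ layers, for $4\le m\le\log n$, the worst-case circuit size is $n^{2^{\Theta(m)}}$. For floating-point GAT, polynomial precision is exactly the boundary of the $\TC^0$ simulation.

Two questions are not settled here. Our GAT construction depends on rounding, so it does not determine the complexity of softmax attention in exact real arithmetic. It would also be interesting to raise the unconditional width bound at finite precision to $\omega(n)$.

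\end{document}
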